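# The Server Communication Cost of Robust Aggregate Measurement over Information-Theoretic Secret Shares

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much two servers must communicate to aggregate secret-shared reports from $n$ clients. Each client uploads once and has no secret setup, and each share alone is independent of its input. The encoding and the server protocol are otherwise arbitrary.

For counting with $d\le n/8$ malicious clients and $c$ bits of server communication, where $c$ is at least polylogarithmic, the optimal root-mean-square error is $d+\sqrt{nd/c}$ up to polylogarithmic factors. In particular, constant error against one malicious client costs $\Omega(n)$ bits, even in runs where nobody cheats. For histograms with $B$ buckets and mean squared error at most $n/2$, shares of at most $B^{0.99}$ bits force $\Omega(n\log B)$ communication once $B$ is large. These bounds match the cost of the shuffle-based protocol of Anderson et al.

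If the only fault is that one server loses some shares, counting with error proportional to the number of faults costs $\widetilde\Theta(\sqrt n)$. With an honest majority among a fixed number of semi-honest share holders, we obtain robust, differentially private histograms with $\widetilde O(\sqrt n+B)$ communication, for $B\le\epsilon^2n$ and any number of malicious clients.

## 1 INTRODUCTION

**Aggregation over Secret Shares.** Prio [9] and its successors collect statistics by having each client split a report between non-colluding servers. If the shares are additive modulo a large prime, the servers can sum them locally and exchange a single number. However, one malicious client can then move the result arbitrarily, and a histogram report needs an entry for every bucket.

**The Price of Short, Robust Reports.** The Bucketization protocol of Anderson et al. [1] removes both problems. A client shares only its $\ell$-bit bucket label, so a malformed report cannot count more than once. In exchange, the servers shuffle all the reports and communicate $O(n\ell)$ bits. Prio's validity proofs also require messages for each client.

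The authors of [1] observe that the total upload must be linear in $n$. That observation says nothing about the traffic between servers. We ask whether a better encoding could make this traffic sublinear. We show that, for two share holders and information-theoretic privacy, it cannot. Short reports and robustness each force linear traffic on their own.

### 1.1 Our Model

*1.1.1 Parties and trust assumptions.* A *two-server scheme* has the following parties.

1. **Clients.** Client $i$, with input $x$, draws a report $(u,v)$ from a distribution $\mu_{i,x}$ on a finite set. It sends $u$ to $\mathcal S_1$ and $v$ to $\mathcal S_2$. Neither marginal depends on $x$. Clients act independently, and public parameters are fixed.
2. **Servers.** $\mathcal S_1$ and $\mathcal S_2$ run any finite interactive protocol. They may use helper servers that receive no shares, and any correlated randomness that is independent of the reports.
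3. A **Reporting Origin**, which obtains the estimate.

In the lower bounds, $\mathcal S_1$ simulates the helpers and the Reporting Origin. We charge only the bits that $\mathcal S_2$ sends or receives, and we do not require the interaction to be private. The bounds extend to $k$ share holders with privacy against $t\ge k/2$ of them, by splitting the servers into two groups of size at most $t$.

*1.1.2 Data reports.* For *counting*, inputs are bits and contribute their value. For *histograms*, inputs lie in $[B]$, input $x$ contributes the unit vector $e_x$, and $\ell=\log B$.

*1.1.3 Error and cost.* A scheme has **error $\alpha$ against $d$ malicious clients** if
$$\mathbb E\|\text{output}-\text{sum of the honest contributions}\|_2^2\le\alpha^2$$
for all honest inputs and all fixed reports from at most $d$ other clients. It is **$\Lambda$-robust** if it has error $\Lambda(1+d)$ for every $d$. Its **honest cost** is the maximum, over inputs, of the expected communication when all clients are honest.

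### 1.2 Our Results

*1.2.1 Robustness.* Counting with error $\alpha$ against $d$ malicious clients has honest cost $\Omega(nd/\alpha^2)$, for $d\le\alpha\le\sqrt{nd}/16$ (Theorem 1). **Validity proofs of any length do not help.** A differentially private protocol matches the resulting error trade-off up to polylogarithmic factors (Theorem 4).

*1.2.2 Short reports.* If either share has at most $s$ bits, an accurate histogram costs about $n\log(B/(s+\ell))$ bits, even without malicious clients (Theorem 2). Bucketization is therefore **asymptotically optimal among all two-server schemes with shares of at most $B^{0.99}$ bits**, provided that its dummy reports number $O(n)$ and its mean squared error is at most $n/2$.

*1.2.3 Lost shares.* If the only fault is that shares fail to reach $\mathcal S_2$, then $O(1)$-robust counting costs $\widetilde\Theta(\sqrt n)$ (Theorems 3 and 5). So even a perfect method for recognizing bad reports leaves a polynomial cost.

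*1.2.4 Honest majority.* Bucketization has three servers but gives shares to only two. Giving the third a share avoids both linear lower bounds (Theorem 5). We prove no lower bound in that setting.

| Setting | Lower bound | Upper bound |
|---|---|---|
| Two servers, count, $d\cdot\mathrm{polylog}\,n\le\alpha\le\sqrt{nd}/16$ | $\Omega(nd/\alpha^2)$ | $\widetilde O(nd/\alpha^2)$ |
| Two servers, histogram, $s\le B^{0.99}$, $\alpha^2\le n/2$, large $B$ | $\Omega(n\ell)$ | $O(n\ell)$ [1] |
| Two servers, count, $O(1)$-robust against lost shares only | $\Omega(\sqrt n)$ | $O(\sqrt n\log n)$ |
| Honest majority of share holders, histogram, $B\le\epsilon^2n$, error $O(d+\sqrt B/\epsilon)$ | open | $O(\sqrt n\log^2n+B\log n)$ |

**Table 1: Server communication in bits. The privacy parameter $\epsilon$ is constant.**

### 1.3 Our Techniques

*1.3.1 Strawman 1: Gap-Hamming.* Counting XOR-shared bits amounts to estimating a Hamming distance, which needs linear communication [7]. This argument covers only one encoding, and the conclusion is false for shares modulo a large prime.

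*1.3.2 Strawman 2: Direct sums.* We could try to show that a protocol for the sum must reveal something about a typical client's input. This also fails, since adding shares reveals almost nothing about any one client.

*1.3.3 Strawman 3: Garbage reports.* We could let a malicious client send two unrelated shares. A short linear sketch may detect this, so the attack must be less visible.

*1.3.4 Final solution: Share conversion and a walk.* We show that every cheap protocol converts a typical client's shares into *additive shares over the reals*, while revealing little about them.

The malicious client then repeatedly resamples one share given the other, alternating between encodings of 0 and 1. Each round shifts the additive shares by one and barely changes the transcript. It submits one share from the start of this walk and the other from the end.

For histograms, the additive shares let the servers predict a random sign of the client's bucket. A matrix inequality shows that this requires much information when the shares are short.

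### 1.4 Related Work

Whisper [16] verifies a batch of reports by exchanging one short string, using proofs that rely on a hash function. Theorem 1 rules out an information-theoretic two-server analogue with one-message clients. Heli [13] makes one server's work sublinear using encryption and a setup phase. Distributed point functions [4] give short reports with computational privacy. These systems lie outside our lower bounds, as do the leaky shares of Talwar [18]. Chen et al. [8] bound the *upload* for frequency estimation under secure summation.

Our conversion lemma uses the embedding of Braverman and Rao [5]. Its closest precedent is the direct-sum theorem for conditional variance of Sawettamalya and Yu [17]; see also Wang [20]. Those results lose an additive constant in information per coordinate, whereas Theorems 1 and 3 concern $o(1)$ bits per client. We avoid the loss by leaving the output additively shared.

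The cut-and-paste step follows the $\ell_\infty$ lower bound of Bar-Yossef et al. [2]. Theorem 2 is related to bounds for two-server private information retrieval [12, 21] and to discrepancy bounds on information [6]. Our protocols use noisy tree sums [10], multilevel sampling [11], replicated sharing [14], and batch checks on shared data [3, 16].

## 2 PRELIMINARIES

### 2.1 Notation

We write $\log$ for the base-two logarithm and measure information in nats. Client $i$'s shares are $U_i,V_i$, and its contribution is $Y_i$. We use ranges such as $U_{>j}$ in the usual way. We need the following standard facts.

- For a deterministic protocol, the inputs that produce a given transcript form a product set.
- For distributions $p,p'$, we have $\sum(\sqrt p-\sqrt{p'})^2\le \mathrm{KL}(p\|p')$.
- **Matrix Khintchine** [19, Theorem 4.1.1]. For $d_1\times d_2$ matrices $W_x$ and independent uniform signs $z_x$,
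$$\mathbb E\Big\|\sum_x z_xW_x\Big\|\le\sqrt{2w\ln(d_1+d_2)},\qquad w=\max\Big\{\Big\|\sum_x W_xW_x^*\Big\|,\Big\|\sum_x W_x^*W_x\Big\|\Big\}.$$

*2.1.1 Example.* Our running example is additive sharing: $u$ is uniform in $\mathbb Z_p$ and $v=x-u$.

### 2.2 Secret Sharing

Replicated sharing among $k$ servers writes a secret as a sum of random field elements $r_T$, one for each set $T$ of $t$ servers. Every server outside $T$ holds $r_T$. If $t<k/2$, any two components have a common holder. The servers can then locally compute additive shares of any quadratic polynomial in the secrets [14].

To *open* additive shares, the servers first add pairwise random masks that sum to zero. This reveals only the total.

### 2.3 Differential Privacy

A protocol is $\epsilon$-DP if replacing one honest input changes the probability of any event in the adversary's view by a factor of at most $e^\epsilon$. The adversary controls the Reporting Origin, any clients, and the permitted number of semi-honest servers. We write $\mathrm{DLap}(\gamma)$ for the distribution on integers $y$ proportional to $e^{-\gamma|y|}$.

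Our protocols toss public coins after the upload. They are private for every value of these coins. Newman's sampling argument [15] therefore replaces the coins, nonuniformly, by $O(\log n)$ communicated bits, adding $O(1)$ to the mean squared error.

## 3 SUBROUTINES

### 3.1 From Aggregation to Share Conversion

**Lemma 1.** *Let $(Y_i,U_i,V_i)_{i\in[n]}$ be independent, finitely supported triples, with $Y_i$ a real vector. Suppose a protocol has expected communication $c$, and $\mathcal S_1$ outputs $\hat H$ with $\mathbb E\|\hat H-\sum_iY_i\|^2\le\alpha^2$. For each $j$ there are a random variable $\tau$, drawn from a kernel $p(\tau\mid U_j,V_j)$, and functions $a,b,o$, with the following properties.*

1. *For all $u,v$, the kernel factors as $p(\tau\mid u,v)=f_\tau(u)g_\tau(v)$, with $f_\tau,g_\tau\ge0$.*
2. *Put $\xi=Y_j-a(\tau,U_j)+b(\tau,V_j)$ and $\sigma_j^2=\mathbb E\|\xi\|^2$. Then $\sum_j\sigma_j^2\le\alpha^2$.*
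3. *Put $\iota_j=I(\tau;U_j\mid V_j)+I(\tau;V_j\mid U_j)$. Then $\sum_j\iota_j\le c\ln2$.*
4. *If report $j$ is replaced by any fixed pair $(u,v)$, then in the resulting run*
$$\sum_\tau p(\tau\mid u,v)\,\|o(\tau,u)-b(\tau,v)\|^2\le\mathbb E\Big\|\hat H-\sum_{i\ne j}Y_i\Big\|^2 .$$

The proof is in Appendix A.1. Once $j$ is fixed, we drop it from the notation. We write $p(\tau\mid u)$ and $p(\tau\mid v)$ for the laws of $\tau$ given one share.

### 3.2 The Resampling Walk

Fix a client whose input is a bit, with encodings $\mu_0,\mu_1$. Draw $u_0$ from the common first marginal. Then alternately draw
$$v_r\sim\mu_1(\cdot\mid u_r),\qquad u_{r+1}\sim\mu_0(\cdot\mid v_r),$$
stopping at $v_L$. The marginals of $\mu_0$ and $\mu_1$ agree, so $(u_r,v_r)\sim\mu_1$ and $(u_{r+1},v_r)\sim\mu_0$. We call these $2L+1$ pairs the *edges* of the walk.

Let $q(\tau)$ be the minimum of $p(\tau\mid e)$ over the edges $e$. For a nonnegative weight $q'$, define
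$$\|F\|_{q'}=\Big(\mathbb E_{\rm walk}\sum_\tau q'(\tau)F^2\Big)^{1/2}.$$
Put $\Delta_a=a(\tau,u_0)-a(\tau,u_L)$ and $\Delta_b=b(\tau,v_0)-b(\tau,v_L)$.

**Lemma 2.** *Suppose the law of $(Y,U,V)$ is a mixture in which, for each $y\in\{0,1\}$, the component "$Y=y$ and $(U,V)\sim\mu_y$" has weight at least $1/4$. Then $\|1\|_q\ge1-8L\sqrt\iota$. For every weight $q'\le q$, both $\|\Delta_a-L\|_{q'}$ and $\|\Delta_b-L\|_{q'}$ are at most $4L\sigma$.*

The proof is in Appendix A.2.

*3.2.1 Example.* In our running example, $u_L=u_0-L$ and $v_L=v_0+L$. The crossed report $(u_0,v_L)$ encodes $L+1$. For $p=2$ this is still a valid bit, and the servers must instead pay for converting the shares.

## 4 LOWER BOUNDS

The proofs for this section are in Appendix B.

### 4.1 Malicious Clients

**Theorem 1.** *Suppose a two-server counting scheme has error $\alpha$ against $d$ malicious clients, where $1\le d\le\alpha\le\sqrt{nd}/16$. Then its honest cost is at least $2^{-19}nd/\alpha^2$.*

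Consequently, for $1\le d\le n$, every two-server counting scheme with honest cost at most $c$, where $c\ge1$, has error
$$\Omega\big(d+\sqrt{nd/c}\big)$$
against $d$ malicious clients. Every $O(1)$-robust scheme has honest cost $\Omega(n)$.

### 4.2 Short Reports

**Theorem 2.** *Suppose a two-server histogram scheme has error $\alpha$ with no malicious clients. Suppose each client has one share of at most $s$ bits, and $B\ge\max\{2,3(s+\ell)\}$. Then its honest cost is at least*
$$\Big(n-\tfrac54\alpha^2\Big)\log\frac{B}{3(s+\ell)}-6n .$$

If $s=\mathrm{poly}(\ell)$, $\alpha^2=o(n)$ and $B\to\infty$, this is $(1-o(1))n\ell$. The leading constant is optimal in our model, since $\mathcal S_2$ can send all its XOR shares.

### 4.3 Lost Shares

Now all clients are honest, but some shares of $\mathcal S_2$ are replaced by a symbol $\perp$. The target is the count over complete reports. We define robustness as before, with $d$ the number of losses.

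**Theorem 3.** *In a two-server counting scheme, let each share of $\mathcal S_2$ be lost independently with probability $\rho\in(0,1/2]$. If the root-mean-square error on uniformly random inputs is at most $\sqrt n/17$, then the expected communication is at least $2^{-13}\rho n$.*

*In particular, for $1\le\Lambda\le\sqrt n/51$, a scheme that is $\Lambda$-robust against lost shares has worst-case communication at least $2^{-19}\sqrt n/\Lambda$.*

Here $\mathcal S_2$ knows all the faulty reports and can answer any batch validity query with one bit. The bound therefore survives access to an ideal validity test, charged one bit per query.

### 4.4 Statistical Privacy

Suppose each share's distributions for different inputs are only within statistical distance $\delta$. Couple each share to its distribution for one fixed input. This gives a perfectly private encoding that changes a report with probability at most $2\delta$. Outputs can be projected onto the convex hull of the possible targets, which has diameter $O(n)$.

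The bounds above thus hold for worst-case communication, with the mean squared error increased by $O(n^3\delta)$.

## 5 PROTOCOLS

The proofs for this section are in Appendix C.

### 5.1 Two-Server Counting

Pad $n$ to a power of two with zero reports, and put $h=\log n$. Let $g^*$ be the largest power of two that is at most $n/(8d)$. Put $A=C_0h^2/\epsilon$, for a sufficiently large constant $C_0$.

**Protocol $\Pi_{\rm Tree}$**

1. **Input.** Clients share their bits additively modulo $p=\lceil4(n+A)\rceil+1$.
2. **Groups.** The servers order the clients randomly. The *groups* are the dyadic intervals of sizes $1,2,\ldots,g^*$. Those of size $g^*$ are *top groups*.
3. **Noisy sums.** When a group $G$ is first needed, each server sends its sum of shares on $G$, plus $\mathrm{DLap}(\epsilon/(h+1))$ noise, to the Reporting Origin. Let $y_G\in(-p/2,p/2]$ be the total.
4. **Clipping.** Let $\hat\theta$ be the median of $y_G/g^*$ over $\Theta(h)$ random top groups. Let $Z_G$ be $y_G$ clipped to the interval $\hat\theta|G|\pm4A\sqrt{|G|}$.
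5. **Corrections.** For a group $G$ with halves $G',G''$, put $D_G=Z_G-Z_{G'}-Z_{G''}$. Let $\tilde D_G=D_G$ if $|D_G|>3A$, and $\tilde D_G=0$ otherwise.
6. **Output.** Estimate
$$T=\sum_{G\text{ top}}Z_G-\sum_{|G|>1}\tilde D_G .$$
To do so, sample $m$ terms uniformly with replacement from the first sum and from each level of the second, and rescale. Clip the result to $[0,n]$.

**Theorem 4.** *Let $1\le d\le n/8$, $m\ge1$ and $1/n\le\epsilon\le1$. Protocol $\Pi_{\rm Tree}$ is $\epsilon$-DP against either server. It has $O(\log n)$-bit reports and $O(m\log^2n)$ communication. Its error against $d$ malicious clients is*
$$O\Big(\big(d+\sqrt{nd/m}\big)\frac{\log^3n}{\epsilon}\Big).$$

### 5.2 Honest-Majority Histograms

Fix $k$ and $1\le t<k/2$. Let $B$ be a perfect square, let $p\in[n^8,2n^8]$ be prime, and put $K=\lceil\sqrt n\rceil$.

**Protocol $\Pi_{\rm Prefix}$**

1. **Input.** A client writes its bucket as $(x',x'')\in[\sqrt B]^2$. It shares $w'=e_{x'}$ and $w''=e_{x''}$ by replicated sharing over $\mathbb F_p$. A report is *valid* if all copies of each component agree and both vectors $w$ satisfy $w_r^2-w_r=0$ for all $r$ and $\sum_rw_r-1=0$.
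2. **Checking a set of reports.** The *hash* of a list $(y_r)$ is $\sum_r\zeta^ry_r$, for a fresh public $\zeta\in\mathbb F_p$. The holders of each component exchange the hashes of their copies and announce whether they agree. If all agree, the servers open a fresh hash of the constraint values. They accept if it is zero.
3. **Search.** The servers order the reports randomly. By binary search with these checks, they find invalid reports in order. They stop when $K$ have been found or none remain.
4. **Sample.** If fewer than $K$ were found, let $J$ be all the other reports and put $\kappa=1$. Otherwise, let $J$ be the other reports that precede the $K$-th invalid one, and put $\kappa=n/\max\{|J|,1\}$.
5. **Output.** Each server adds $\mathrm{DLap}(\epsilon/2)$ noise to each entry of its additive share of $\sum_{i\in J}w_i'\otimes w_i''$. The servers open the result and lift it to $(-p/2,p/2]$. They multiply it by $\kappa$ and project it onto $\{H\ge0:\sum_xH_x\le n\}$.

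**Theorem 5.** *Let $\epsilon\le1$ and $B\le\epsilon^2n$. Protocol $\Pi_{\rm Prefix}$ is $\epsilon$-DP against $t$ semi-honest servers. It has $O(\sqrt B\log n)$-bit reports and worst-case communication $O(\sqrt n\log^2n+B\log n)$. For every $d$, its error against $d$ malicious clients is $O(d+\sqrt B/\epsilon)$.*

*For two servers and $2/\sqrt n\le\epsilon\le1$, a variant gives $\epsilon$-DP counting with $O(\sqrt n\log n)$ communication and error $O(d+1/\epsilon)$ whenever $d$ shares of $\mathcal S_2$ are lost.*

## 6 CONCLUSIONS

With two share holders, one-message clients and information-theoretic privacy, linear server communication is necessary both for robust counts and for accurate histograms from short reports. For a fixed number of semi-honest share holders, $O(1)$-robust counting with sublinear communication is possible exactly when fewer than half of them may collude.

We leave open whether $\widetilde O(\sqrt n)$ is optimal with an honest majority, and what the optimal cost is when shares are only computationally private.

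## A ANALYSIS OF THE SUBROUTINES

### A.1 Proof of Lemma 1

Let $R$ contain all server coins, and let $\Pi$ be the transcript. Given $R=r$, the event $\Pi=\pi$ has the form $\{U\in\mathcal U_{r,\pi},\ V\in\mathcal V_{r,\pi}\}$. The output is a function of $(U,R,\Pi)$. Define
$$W=(R,U_{>j},V_{<j}),\qquad \tau=(W,\Pi).$$

**Property 1.** Fix $W$ and place $(u,v)$ in position $j$. The remaining randomness consists of two independent blocks, $(U_i,Y_i)_{i<j}$ and $(V_i,Y_i)_{i>j}$. Thus
$$p(\tau\mid u,v)=\Pr[W]\cdot\Pr[(U_{<j},u,U_{>j})\in\mathcal U_{r,\pi}\mid W]\cdot\Pr[(V_{<j},v,V_{>j})\in\mathcal V_{r,\pi}\mid W].$$
This has the required form.

**Property 4.** The two blocks remain independent after conditioning on $\tau$. The law of the first then depends only on $(\tau,u)$, and the law of the second only on $(\tau,v)$. Using these laws, define
$$o(\tau,u)=\mathbb E\Big[\hat H-\sum_{i<j}Y_i\Big],\qquad b(\tau,v)=\mathbb E\Big[\sum_{i>j}Y_i\Big].$$
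Then $o-b$ is the conditional mean of $\hat H-\sum_{i\ne j}Y_i$. Jensen's inequality gives the claim.

**Property 2.** Put $H=\sum_iY_i$ and consider the martingale
$$M_j=\mathbb E[H\mid R,\Pi,U,V_{\le j},Y_{\le j}],\qquad 0\le j\le n.$$
Under this conditioning, the pairs $(V_i,Y_i)_{i>j}$ have their product law given $U_{>j}$, restricted to $V\in\mathcal V_{r,\pi}$. Hence
$$M_j=\sum_{i\le j}Y_i+b(\tau,V_j).$$

For the same reason, $M_{j-1}-\sum_{i<j}Y_i$ depends only on $(R,\Pi,U_{\ge j},V_{<j})$. Call it $a(\tau,U_j)$. Then $\xi=M_j-M_{j-1}$. Martingale increments are orthogonal, and $M_0$ is the best estimate of $H$ from $(R,\Pi,U)$. Therefore
$$\sum_j\sigma_j^2=\mathbb E\|H-M_0\|^2\le\mathbb E\|H-\hat H\|^2\le\alpha^2 .$$

**Property 3.** By independence across clients,
$$I(\tau;U_j\mid V_j)=I(\Pi;U_j\mid V_j,W)\le I(\Pi,V_{>j};U_j\mid V_j,W)=I(\Pi;U_j\mid V,U_{>j},R).$$
By the chain rule, these terms sum to $I(\Pi;U\mid V,R)$. Symmetrically, the terms $I(\tau;V_j\mid U_j)$ sum to at most $I(\Pi;V\mid U,R)$.

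Each transmitted bit is determined by $R$, the earlier bits and the sender's input. So it contributes to only one of these two quantities. Their sum is at most the entropy of $\Pi$ given $R$, which is at most $c\ln2$. ∎

### A.2 Proof of Lemma 2

For distributions $p,p'$ that depend on the walk, write
$$\mathrm{dist}(p,p')=\Big(\mathbb E\sum_\tau(\sqrt p-\sqrt{p'})^2\Big)^{1/2}.$$
Consider a pair $(u,v)$ drawn from a mixture component of weight $w$. Over the whole mixture, the average of $\mathrm{KL}(p(\cdot\mid u,v)\,\|\,p(\cdot\mid u))$ is $I(\tau;V\mid U)\le\iota$. Hence
$$\mathrm{dist}\big(p(\cdot\mid u,v),p(\cdot\mid u)\big)\le\sqrt{\iota/w},\tag{1}$$
and likewise with $p(\cdot\mid v)$. Similarly, the error $\xi$ on this pair satisfies
$$\mathbb E\sum_\tau p(\tau\mid u,v)\,\xi^2\le\sigma^2/w.\tag{2}$$

For any sequence $p_0,\ldots,p_N$, we have pointwise
$$\sqrt{p_0}\le\sqrt{\min_rp_r}+\sum_{r\ge1}|\sqrt{p_r}-\sqrt{p_{r-1}}|.$$
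Minkowski's inequality gives
$$\|1\|_{\min_rp_r}\ge1-\sum_{r\ge1}\mathrm{dist}(p_r,p_{r-1}).\tag{3}$$
Consecutive edges of the walk have a share in common. By (1), their kernels are at distance at most $4\sqrt\iota$. There are $2L$ consecutive pairs, so the first claim follows from (3).

For the second claim, suppress $\tau$. We have
$$\xi(u_r,v_r)-\xi(u_{r+1},v_r)=1-a(u_r)+a(u_{r+1}),$$
$$\xi(u_{r+1},v_{r+1})-\xi(u_{r+1},v_r)=1-b(v_r)+b(v_{r+1}).$$
Summing over $r<L$ expresses each of $L-\Delta_a$ and $L-\Delta_b$ as a signed sum of $2L$ edge errors. By (2), each error has $\|\cdot\|_{q'}$-norm at most $2\sigma$. ∎

## B ANALYSIS OF THE LOWER BOUNDS

### B.1 Proof of Theorem 1

First take $d=1$ and $1\le\alpha\le\sqrt{n/128}$. Apply Lemma 1 with uniformly random input bits. By Markov's inequality, some client has
$$\sigma^2\le2\alpha^2/n\le1/64,\qquad \iota\le(2\ln2)\,c/n .$$
Run the walk for this client with $L=\lceil12\alpha\rceil\le13\alpha$.

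Put $D(u,v)=o(\tau,u)-b(\tau,v)$. This client may be malicious and submit any pair. Property 4 therefore gives $\sum_\tau p(\tau\mid u,v)D(u,v)^2\le\alpha^2$ for every $(u,v)$. Also,
$$\Delta_b=D(u_0,v_L)-D(u_0,v_0)=D(u_L,v_L)-D(u_L,v_0).$$

By Property 1,
$$p(\tau\mid u_0,v_L)\,p(\tau\mid u_L,v_0)=p(\tau\mid u_0,v_0)\,p(\tau\mid u_L,v_L)\ge q(\tau)^2 .$$
So, for each $\tau$, at least one crossed report gives $\tau$ probability at least $q(\tau)$. Using the corresponding expression for $\Delta_b$,
$$q(\tau)\Delta_b^2\le2\sum_{u\in\{u_0,u_L\}}\ \sum_{v\in\{v_0,v_L\}}p(\tau\mid u,v)D(u,v)^2,$$
where repeated values are counted with multiplicity. Hence $\|\Delta_b\|_q\le\sqrt8\,\alpha\le L/4$.

Lemma 2 now yields
$$L(1-8L\sqrt\iota)\le\|L\|_q\le4L\sigma+\|\Delta_b\|_q\le\tfrac34L .$$
Thus $\sqrt\iota\ge1/(32L)\ge1/(416\alpha)$, and $c\ge2^{-18}n/\alpha^2$.

For general $d$, combine the clients into $n'=\lfloor n/d\rfloor\ge n/(2d)$ blocks of size $d$. All clients in a block have the same input and encode it independently. Give the leftover clients input zero, and draw their reports from the servers' common coins.

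Dividing the output by $d$ gives a scheme for $n'$ clients, with error $\alpha'=\alpha/d$ against one malicious client. The hypotheses imply $1\le\alpha'\le\sqrt{n'/128}$. Therefore
$$c\ge2^{-18}n'/\alpha'^2\ge2^{-19}nd/\alpha^2. \qquad∎$$

To obtain the stated consequence, note that $\alpha\ge d/2$ always holds. Indeed, $d$ malicious clients can imitate honest clients with input 1, which changes the target by $d$ but leaves the output distribution unchanged. If $\max\{\alpha,d\}\le\sqrt{nd}/16$, apply the theorem with error $\max\{\alpha,d\}$. Otherwise $\alpha>\sqrt{nd}/32$, which suffices since $c\ge1$.

### B.2 Proof of Theorem 2

Apply Lemma 1 with uniformly random inputs and $Y_i=e_{X_i}$. Fix any client.

**A spectral bound.** Let $\nu,\nu'$ be the marginals of the two shares, restricted to their supports. Define
$$W_x(u,v)=\frac{\mu_x(u,v)}{\sqrt{\nu(u)\nu'(v)}} .$$
Every $\mu_x$ has these marginals, so Cauchy–Schwarz gives $\|W_x\|\le1$. For $z\in\{\pm1\}^B$, put $\eta(z)=\|B^{-1}\sum_xz_xW_x\|$. For all complex functions $F,G$,
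$$|\mathbb E[z_XF(U)G(V)]|\le\eta(z)\sqrt{\mathbb E|F(U)|^2\,\mathbb E|G(V)|^2}.\tag{4}$$

After transposing if necessary, each $W_x$ has at most $2^s$ rows. All these rows together span a space of dimension at most $B2^s$. Restricting to that space and applying matrix Khintchine gives
$$\mathbb E_z\,\eta(z)\le\sqrt{\frac{2\ln((B+1)2^s)}B}\le\eta_0:=\sqrt{\frac{3(s+\ell)}B}.$$

**The information density.** Define
$$\lambda=\ln\frac{p(\tau\mid U,V)^2}{p(\tau\mid U)\,p(\tau\mid V)} .$$
Then $\mathbb E\lambda=\iota$. By Property 1, $\lambda=\lambda_1(\tau,U)+\lambda_2(\tau,V)$ for some functions $\lambda_1,\lambda_2$.

Property 1 also shows that $p(\tau\mid u,v)=0$ implies $p(\tau\mid u)p(\tau\mid v)=0$. Weighting by $e^{-\lambda/2}$ therefore replaces $p(\tau\mid u,v)$ exactly by $\sqrt{p(\tau\mid u)p(\tau\mid v)}$. Apply (4) separately for each $\tau$. For all functions $F_\tau,G_\tau$ of modulus at most one,
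$$\big|\mathbb E[e^{-\lambda/2}z_XF_\tau(U)G_\tau(V)]\big|\le\eta(z)\sum_\tau\sqrt{\mathbb E\,p(\tau\mid U)\ \mathbb E\,p(\tau\mid V)}=\eta(z).\tag{5}$$
The same calculation without signs, using Cauchy–Schwarz, gives $\mathbb Ee^{-\lambda/2}\le1$.

**A tail bound.** For $y\ge0$, put
$$w_y=\min\{1,e^{y-\lambda}\}=e^{y/2}e^{-\lambda/2}e^{-|\lambda-y|/2}.$$
If $\omega$ is Cauchy distributed with scale $1/2$, then $e^{-|\lambda-y|/2}=\mathbb E_\omega e^{\mathrm i\omega(\lambda-y)}$. Use (5) with
$$F_\tau=e^{\mathrm i\frac\pi2\langle z,a\rangle+\mathrm i\omega\lambda_1},\qquad G_\tau=e^{-\mathrm i\frac\pi2\langle z,b\rangle+\mathrm i\omega(\lambda_2-y)},$$
and average over $\omega$. Since $a-b=e_X-\xi$ and $z_Xe^{\mathrm i\pi z_X/2}=\mathrm i$, we get
$$\big|\mathbb E[w_y\,e^{-\mathrm i\frac\pi2\langle z,\xi\rangle}]\big|\le e^{y/2}\eta(z).$$

Take real parts, use $\cos\phi\ge1-\phi^2/2$, and average over $z$. As $\mathbb E_z\langle z,\xi\rangle^2=\|\xi\|^2$ and $\pi^2/8<5/4$,
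$$\Pr[\lambda\le y]\le\mathbb Ew_y\le\tfrac54\sigma^2+e^{y/2}\eta_0 .$$

**Conclusion.** Put $y_0=2\ln(1/\eta_0)\ge0$. Integrating $\Pr[\lambda>y]$ over $[0,y_0]$ gives
$$\mathbb E\max\{\lambda,0\}\ge(1-\tfrac54\sigma^2)y_0-2.$$
Markov's inequality gives $\Pr[\lambda\le-y]\le e^{-y/2}$, so $\mathbb E\max\{-\lambda,0\}\le2$. Thus every client satisfies
$$\iota_j\ge(1-\tfrac54\sigma_j^2)y_0-4 .$$
Sum over $j$, apply Properties 2 and 3, and divide by $\ln2$. ∎

### B.3 Proof of Theorem 3

Apply Lemma 1 with $Y_i$ equal to the input if the report is complete, and $Y_i=0$ otherwise. Each triple is a mixture of three components. The two complete components have weight at least $1/4$ each. In the third, of weight $\rho$, the share $U$ has its usual marginal and $V=\perp$.

Choose a client with $\sigma^2\le2/17^2<1/144$ and $\iota\le(2\ln2)c/n$. Run the walk with $L=\lceil\rho^{-1/2}\rceil\le2\rho^{-1/2}$. Add the edge $(u_0,\perp)$ at the start and the edge $(u_L,\perp)$ at the end. Both are distributed as the third component. Let $q'$ be the minimum of the kernels on all edges.

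By (1), the kernel of each new edge is within $2\sqrt\iota+\sqrt{\iota/\rho}$ of that of its neighbor. So (3) gives
$$\|1\|_{q'}\ge1-(8L+4)\sqrt\iota-2\sqrt{\iota/\rho}\ge1-14L\sqrt\iota .$$
Moreover, $\Delta_a=\xi(u_L,\perp)-\xi(u_0,\perp)$. By (2), $\|\Delta_a\|_{q'}\le2\sigma/\sqrt\rho\le2L\sigma$. With Lemma 2,
$$L(1-14L\sqrt\iota)\le\|L\|_{q'}\le6L\sigma\le L/2 .$$
Hence $\iota\ge1/(784L^2)\ge\rho/3136$, and $c\ge2^{-13}\rho n$.

For the second statement, choose $\rho n=\sqrt n/(51\Lambda)\ge1$. The number $d$ of losses satisfies
$$(\mathbb E(1+d)^2)^{1/2}\le1+\rho n+\sqrt{\rho n}\le3\rho n .$$
The root-mean-square error is therefore at most $3\Lambda\rho n=\sqrt n/17$, and the first statement applies. ∎

## C ANALYSIS OF THE PROTOCOLS

### C.1 Proof of Theorem 4

**Cost and privacy.** The protocol opens $O(mh)$ sums of $O(h)$ bits each. Fix the public coins. The adversary's view can be generated from its own shares, the malicious reports, and the honest group sums with the honest server's noise added. One input changes at most $h+1$ of these sums, each by at most one. The view is therefore $\epsilon$-DP.

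**A good event.** Set $x_i=0$ for malicious clients. Write $x(G)=\sum_{i\in G}x_i$, $S=\sum_ix_i$ and $\theta=S/n$. Call a group *dirty* if it contains a malicious client, and *clean* otherwise. For the analysis, draw noise for every group.

With probability $1-O(n^{-4})$, all of the following hold.

- Every group's total noise has magnitude at most $A$.
- Every group has $|x(G)-\theta|G||\le A\sqrt{|G|}$. This is Hoeffding's inequality for sampling without replacement.
- More than half of the groups sampled for $\hat\theta$ are clean. Indeed, there are between $8d$ and $16d$ top groups, and at most $d$ are dirty.

Condition on an outcome with these properties. Then $|\hat\theta-\theta|\le2A/\sqrt{g^*}$, so no clean group is clipped. Put $E_G=Z_G-x(G)$. For every group,
$$|Z_G-\theta|G||\le6A\sqrt{|G|},\qquad |E_G|\le7A\sqrt{|G|}.$$
Clean groups have $|E_G|\le A$ and $\tilde D_G=0$. Dirty groups have $|\tilde D_G|\le21A\sqrt{|G|}$.

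**Bias.** There are at most $dh$ dirty groups of size greater than one. On each of them, $\tilde D_G$ is within $3A$ of $D_G=E_G-E_{G'}-E_{G''}$. These terms telescope, giving
$$T-S=\sum_{G\text{ clean, top}}E_G+\sum_{G\text{ dirty},\,|G|=1}E_G+\sum_{G\text{ a clean half of a dirty group}}E_G+O(Adh).$$
Every summand is $O(A)$, and there are $O(dh)$ of them. Thus $|T-S|=O(Adh)$.

**Variance.** The sampled estimate of $T$ is unbiased. The level with groups of size $g$ contributes variance at most
$$\frac n{gm}\sum_{|G|=g}\tilde D_G^2\le441A^2\,\frac{nd}m .$$
With $N=n/g^*\le16d$, the top sum contributes at most
$$\frac Nm\sum_{G\text{ top}}(Z_G-\theta g^*)^2\le576A^2\,\frac{nd}m .$$
The mean squared error is therefore $O(A^2h^2d^2+A^2h\,nd/m)$. Since the output is clipped, failure of the good event adds $O(1)$. ∎

### C.2 Proof of Theorem 5

**Cost.** There are $O(K\log n)$ checks, each costing $O(\log n)$ bits. The final opening costs $O(B\log n)$ bits.

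**Privacy.** The coalition's shares are independent of the honest inputs. A hash of a component is sent only to holders of that component, who already know the honest clients' part of it. Differences between these hashes depend only on the malicious reports and the public coins.

Each quadratic constraint involves one client, and honest clients contribute exactly zero. Every opened check, and hence the set $J$, is therefore a function of the malicious reports and the public coins.

The last opening reveals the histogram of the honest clients in $J$, plus a function of the malicious reports, plus noise. This histogram has $\ell_1$-sensitivity two, so an honest server's noise gives $\epsilon$-DP.

**Accuracy.** A check always accepts a set of valid reports. It accepts any other set only if a random point is a root of a nonzero polynomial of degree $O(n\sqrt B)$. The probability of any wrong check, or of wraparound in the final opening, is $O(n^{-5})$. The output is always within $2n$ of the target, so these events add $O(1)$ to the mean squared error. We now analyze the protocol with correct checks.

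Let $d'\le d$ be the number of invalid reports, and let $H_{\rm val}$ be the histogram of the valid ones. It is within $d$ of the honest histogram. There are three cases.

If $d'<K$, the only further error is the noise, which is $O(\sqrt B/\epsilon)$.

If $d'>n/8$, the error is at most $2n=O(d)$.

Otherwise $K\le d'\le n/8$. Put $P=\lfloor nK/(4d')\rfloor\ge2K$. The probability that the first $P$ positions contain at least $K$ invalid reports is at most
$$\binom{d'}K(P/n)^K\le(e/4)^K.$$
This event adds $O(1)$ to the mean squared error. Outside it,
$$|J|\ge P-K\ge P/2\ge\frac{nK}{16d'} .$$

Given the positions of the invalid reports, $J$ is a uniformly random subset of the valid reports, of a fixed size. Its rescaled histogram has mean $\frac n{n-d'}H_{\rm val}$, which is within $d'$ of $H_{\rm val}$. Its total variance is at most
$$\frac{n^2}{|J|}\le\frac{16nd'}K\le16d'^2,$$
because $n/K\le K\le d'$. The rescaled noise has mean square
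$$O\Big(\frac{d'^2}{K^2}\cdot\frac B{\epsilon^2}\Big)=O(d'^2),$$
because $B\le\epsilon^2n$. The final projection does not increase the error. This proves the first statement.

**Lost shares.** Clients share $e_x\in\mathbb F_p^2$ additively between the two servers. In place of Steps 2 and 3, $\mathcal S_2$ announces the positions of the first $K$ losses in the random order, or all of them if there are fewer. The servers then open the noisy sum over $J$ as before and report its entry for $x=1$.

This costs $O(K\log n)$ bits. The privacy and accuracy arguments above apply with $B=2$ and with lost reports treated as invalid. ∎
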